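\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Fc{\mathcal{F}}
\def\Wc{\mathcal{W}}
\def\Ec{\mathcal{E}}
\def\Dc{\mathcal{D}}
\def\Lc{\mathcal{L}}
\def\Tc{\mathcal{T}}
\def\Rc{\mathcal{R}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\def\Cmin{\underline{C}}
\def\Cmax{\overline{C}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Optimal switching and obliquely reflected BSDEs up to an exit time:
well-posedness at resonance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a system of backward stochastic differential equations with oblique reflection and constant positive switching costs satisfying the strict triangle inequality. The terminal time is the exit time of a smooth non-degenerate diffusion from a smooth bounded domain. We find all growth rates $\mu$ of the generator for which the system has a unique bounded solution for all bounded data. They form a half-line ending at the principal eigenvalue $\lambda_*$ of the associated Bellman operator. Without switching costs, the problem is always ill posed at $\lambda_*$. We prove that the reflected system is well posed at $\lambda_*$ if and only if the regions where the different modes are optimal carry no partition of unity of finite energy. Under a transversality condition, the solution at $\lambda_*$ with unit running profit and small costs of size $\eps$ is of exact order $\eps^{-2}$. Above $\lambda_*$, uniqueness fails even for zero data.
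\end{abstract}

{\bf Key Words.} Reflected BSDEs; Random terminal time; Optimal switching; Principal eigenvalue; Resonance.

\medskip
{\bf AMS Subject Classifications.} 60H10, 93E20, 35P30

\section{Introduction}

We ask how fast the generator of an obliquely reflected backward stochastic differential equation (RBSDE) with unbounded terminal time may grow before existence or uniqueness is lost. Let $D\subset\R^n$ be a smooth bounded domain, let $\sigma$ be smooth and invertible, and set
\[
X_t=x_0+\int_0^{t\wedge\tau}\sigma(X_s)\,dW_s,\qquad \tau=\inf\{t\ge0:X_t\notin D\}.
\]
For $i\in\Lambda:=\{1,\dots,d\}$ and $0\le t\le T<\infty$, the system is
\begin{equation}\label{RBSDE}
\left\{\begin{aligned}
&Y_i(t)=Y_i(T)+\int_{t\wedge\tau}^{T\wedge\tau}\Big(f_i(s,Y_i(s),Z_i(s))\,ds+dK_i(s)-Z_i(s)\,dW_s\Big),\\
&Y_i(\tau)=\xi_i,\qquad Y_i(t)\ge\max_{j\ne i}\{Y_j(t)-C_{ij}\},\\
&\int_0^\tau\Big(Y_i(s)-\max_{j\ne i}\{Y_j(s)-C_{ij}\}\Big)\,dK_i(s)=0.
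\end{aligned}\right.
\end{equation}
The costs $C_{ij}$, $i\ne j$, are positive constants satisfying the strict triangle inequality. The generators obey
\begin{equation}\label{structure}
f_i(t,y,z)-f_i(t,y',z')\le h_i(X_t,y-y',z-z')+\mu(y-y'),
\end{equation}
where each $h_i(x,\cdot,\cdot)$ is a given sublinear function and $\mu\in\R$ is a parameter. In the switching problem, $h_i=r_i(x)y+b_i(x)\cdot z$. Mode $i$ then has drift $\sigma b_i$ and discount rate $-(\mu+r_i)$.

On a finite horizon, (\ref{RBSDE}) was solved by Hu and Tang \cite{HT10}, and $\mu$ plays no role. For an unbounded terminal time some restriction is needed even without reflection; see Darling and Pardoux \cite{DP97}. Aazizi and Fakhouri \cite{AF12} studied the reflected system up to an unbounded stopping time, with Lipschitz coefficients that are integrable in time and an exponential weight tied to the monotonicity constant. Their paper prompted our question. El Asri \cite{E10} and El Asri, Fakhouri and Ourkiya \cite{EFO21} treated the infinite horizon with a large enough discount. Klimsiak \cite{K19} allowed general stopping times, for generators that are independent of $z$ and nonincreasing in their own component. These works cover more general state processes and data than we do, but their conditions are only sufficient.

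Without switching costs, the problem reduces to a scalar Bellman equation. This equation is well posed below its principal eigenvalue $\lambda_*$ (Lions \cite{L83}, Quaas and Sirakov \cite{QS08}). At the resonance $\mu=\lambda_*$ it has infinitely many solutions for zero running profit, and none for a positive one; see Armstrong \cite{A09} and Felmer, Quaas and Sirakov \cite{FQS10}. To our knowledge, the corresponding question for (\ref{RBSDE}) has not been considered.

We show that switching costs never move the threshold, but that they can remove the resonance. Call (\ref{RBSDE}) \emph{well posed} if it has exactly one bounded solution whenever $\xi$ and $f(\cdot,0,0)$ are bounded, $\xi$ satisfies the obstacle constraints, and (\ref{structure}) holds. Let $\varphi$ be the principal eigenfunction of the Bellman operator, and let $D_i$ be the set where mode $i$ maximizes $h_j(x,\varphi,\sigma^\top\nabla\varphi)$ over $j$. Our main result, Theorem \ref{main}, is the following.

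\begin{quote}\itshape
The system is well posed for $\mu<\lambda_*$ and ill posed for $\mu>\lambda_*$. It is well posed for $\mu=\lambda_*$ if and only if there is no $\theta\in H^1_{\rm loc}(D;\R^d)$ with
\[
\sum_i\theta_i^2=1,\quad \theta_i=0\text{ a.e. off }D_i,\quad
\int_D\big(\dist(x,\partial D)|\nabla\theta|^2+|\nabla\theta|\big)\,dx<\infty .
\]
\end{quote}

The criterion does not involve the values of the costs. If the $D_i$ overlap only in null sets, it holds exactly when no single mode has principal eigenvalue $\lambda_*$. In general it is a condition of capacity type: for two modes that are favoured on two tangent balls, it holds if and only if $n\le3$. The intuition is that this energy measures how often one must switch in order to stay in an optimal mode, as in the relation between condenser capacity and crossings due to Chung and Getoor \cite{CG77}.

The proof is quantitative. Under a transversality condition, it shows that the value at resonance, with unit running profit and small costs of size $\eps$, is of order $\eps^{-2}$ (Theorem \ref{size}). The balance behind this exponent is the one in Dixit's cube-root law for hysteresis \cite{D91}.

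Several tools are borrowed. We use penalization as in Evans and Friedman \cite{EF79}, the optimal strategy of \cite{HT10}, the adjoint method of Evans \cite{Ev10} (see \cite{CGT13} for systems), and the truncation method for measure data \cite{BG89}. The second solution above $\lambda_*$ comes from a degree argument of Ambrosetti--Prodi type, as for Bellman equations in \cite{S14}.

Section 2 gives the assumptions and three linear lemmas. In Section 3 we construct barriers by penalization. Section 4 deduces existence and uniqueness, and Section 5 proves the converse. Section 6 treats the switching problem and two examples.

\medskip
{\bf Notations.} $W$ is an $n$-dimensional Brownian motion and $(\Fc_t)$ is its augmented filtration. All processes are stopped at $\tau$. We set
\[
\bar Q=\{y\in\R^d:y_i\ge y_j-C_{ij}\ \text{for all }i,j\},\qquad
\Cmin=\min_{i\ne j}C_{ij},\qquad \Cmax=\max_{i\ne j}C_{ij}.
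\]
A \emph{solution} is an adapted triple satisfying (\ref{RBSDE}) in which $Y$ is continuous and bounded, $K$ is continuous and nondecreasing with $K(0)=0$, and $\E[\int_0^T|Z|^2ds+|K(T)|^2]<\infty$ for all $T$. For a \emph{supersolution} we drop the last line of (\ref{RBSDE}) and require only $Y(\tau)\ge\xi$ at the terminal time. We fix $p>n$, with conjugate exponent $p'$, and put $\Wc=W^{2,p}(D)\cap W_0^{1,p}(D)\subset C^1(\bar D)$. It\^o's formula applies to such functions in Krylov's form. We write $\one=(1,\dots,1)$, and $\|\cdot\|_\infty$ includes a maximum over components. Integrals without a domain are over $D$. The positive constants $c,C$ may change from line to line.

\section{Preliminaries}

The following assumptions are in force throughout.

\medskip\noindent
{\bf (H1)} $D$ is bounded, connected and $C^\infty$, $x_0\in D$, and $\sigma$ is $C^\infty$ and invertible on $\bar D$.

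\smallskip\noindent
{\bf (H2)} $d\ge2$, $C_{ii}=0$, $\Cmin>0$, and $C_{ij}+C_{jl}>C_{il}$ whenever $i\ne j$ and $j\ne l$.

\smallskip\noindent
{\bf (H3)} $h_i(x,y,z)$ is Borel in $x$, convex and positively homogeneous in $(y,z)\in\R\times\R^n$, and $|h_i|\le k_0(|y|+|z|)$.

\smallskip\noindent
{\bf (H4)} $\xi$ is bounded, $\Fc_\tau$-measurable and $\bar Q$-valued. Each $f_i$ is progressively measurable and satisfies (\ref{structure}), and $f_i(\cdot,0,0)$ is bounded.

\medskip
The data $(\xi,f)$ need not be Markovian, and $f$ need not be convex. Well-posedness refers to all data satisfying (H4), with everything else fixed. For $\ell\ge0$ we denote by $({\rm M}_\ell)$ the system with the data
\[
\xi=0,\qquad f_i(t,y,z)=h_i(X_t,y,z)+\mu y+\ell .
\]

Put $a=\frac12\sigma\sigma^\top$ and $h_*=\max_ih_i$. For $i\in\Lambda\cup\{*\}$ define the sublinear operator
\[
F_i[w]={\rm tr}(a\nabla^2w)+h_i(x,w,\sigma^\top\nabla w)+\mu w .
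\]

\begin{Lemma}[see \cite{QS08}]\label{eigen}
For each $i\in\Lambda\cup\{*\}$ there is $\lambda_i\in\R$ with the following properties.
\begin{itemize}
\item[(i)] For $\mu=\lambda_i$, the equation $F_i[w]=0$ has a unique positive solution $\varphi_i\in\Wc$ with maximum $1$.
\item[(ii)] If $F_i[w]\le0$ for some nonnegative $w\in\Wc\setminus\{0\}$, then $\mu\le\lambda_i$.
\item[(iii)] If $\mu<\lambda_i$ and $\phi\in L^p$, then $F_i[w]=-\phi$ has a unique solution $w\in\Wc$. It is nondecreasing in $\phi$, and $\|w\|_{W^{2,p}}\le C\|\phi\|_{L^p}$.
\end{itemize}
\end{Lemma}

We write $\varphi=\varphi_*$ and $\bar\lambda=\min_{i\in\Lambda}\lambda_i$. By (ii), $\lambda_*\le\bar\lambda$. When $\mu<\lambda_*$, we let $\zeta\in\Wc$ solve $F_*[\zeta]=-1$. Let $L_0=\dv(a\nabla\,\cdot\,)$, and let $\rho\in\Wc$ solve $L_0\rho=-1$. By Hopf's lemma, $\varphi$, $\zeta$ and $\rho$ are comparable to $\dist(\cdot,\partial D)$. The bounded functions
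\[
g_i=h_*(\cdot,\varphi,\sigma^\top\nabla\varphi)-h_i(\cdot,\varphi,\sigma^\top\nabla\varphi)
\]
satisfy $\min_ig_i=0$, $D_i=\{g_i=0\}$, and $F_i[\varphi]=-g_i-(\lambda_*-\mu)\varphi$.

\begin{Definition}
A \emph{partition} is a map $\theta\in H^1_{\rm loc}(D;\R^d)$ with $\sum_i\theta_i^2=1$. Its \emph{energy} and its \emph{loss} are
\[
\Ec(\theta)=\int\big(\rho|\nabla\theta|^2+|\nabla\theta|\big),\qquad
\Dc(\theta)=\int\rho\sum_ig_i\theta_i^2 .
\]
We use $\Ec$ for scalar functions too. We set $\Theta(R)=\inf\{\Dc(\theta):\Ec(\theta)\le R\}$, the infimum being over partitions. The modes are \emph{separable} if some partition has finite energy and zero loss, and \emph{inseparable} otherwise.
\end{Definition}

The function $\Theta$ is bounded and nonincreasing. The infimum is attained, by Rellich's theorem and lower semicontinuity. Hence the modes are inseparable if and only if $\Theta(R)>0$ for every $R$.

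By a \emph{linear operator} we mean $L=L_0+\beta\cdot\nabla+\gamma$ with bounded measurable $\beta,\gamma$. Given $w\in\Wc$, a measurable choice of subgradient of $h_i$ yields a linear operator $L_i$ with $L_i\le F_i$ and $L_iw=F_i[w]$. We call it a \emph{linearization of $F_i$ at $w$}. Its coefficients are bounded in terms of $\sigma$, $k_0$ and $|\mu|$ only.

\begin{Lemma}\label{adjoint}
Let $\mu<\lambda_*$, let $L_i\le F_*$ be linear operators, and let $q_{ij}\ge0$ be bounded and measurable. Put $(\Lc w)_i=L_iw_i+\sum_jq_{ij}(w_j-w_i)$. There are nonnegative $m_i\in L^{p'}$ such that
\begin{equation}\label{dual}
\sum_i\int m_i(\Lc w)_i=-\sum_i\int w_i,\qquad w\in\Wc^d .
\end{equation}
The same holds for a single operator.
\end{Lemma}

\begin{proof}
Let $\Rc$ be the diagonal operator formed by the positive resolvents $(\kappa-L_0-\beta_i\cdot\nabla)^{-1}:L^p\to\Wc$. For large $\kappa$ we have $-\Lc=\Rc^{-1}-B$, where $B$ is a bounded matrix with nonnegative entries. Since $\Lc(\zeta\one)\le-\one$, Hopf's lemma gives
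\[
\Rc B(\zeta\one)\le\zeta\one-\Rc\one\le(1-\eta)\zeta\one
\]
for some $\eta>0$. Thus $\Rc B$ is a contraction for the norm $\|w/\zeta\|_\infty$, and $-\Lc$ has the positive bounded inverse $\sum_{k\ge0}(\Rc B)^k\Rc$. Let $m$ represent the functional $\phi\mapsto\sum_i\int((-\Lc)^{-1}\phi)_i$ on $(L^p)^d$.
\end{proof}

Let $G$ be the Green function of $-L_0$, and write $r=|x-y|$. We use the classical bounds $G(x,y)\le C\rho(x)r^{1-n}$ and $|\nabla_yG(x,y)|\le Cr^{1-n}$; see \cite{GW82,Kr67} (they are elementary for $n=1$). The first bound and the Schauder estimates in $D\cap B(y,r/2)$ give
\[
|\nabla_yG(x,y)|\le C\rho(x)r^{-n},\qquad
\Big|\nabla_y\frac{G(x,y)}{\rho(y)}\Big|\le C\rho(x)r^{-n-1}.
\]
Use these for $r\ge\frac12\dist(x,\partial D)$, where $\rho(y)\le Cr$. Use the classical bounds for smaller $r$, where $\rho(y)$ is comparable to $\rho(x)$. Integration yields
\begin{equation}\label{green}
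\int|\nabla_yG(x,y)|\,\rho(y)^{1/2}dy\le C\rho(x),\qquad
\int\Big|\nabla_y\frac{G(x,y)}{\rho(y)}\Big|\,dy\le C .
\end{equation}
In the next two lemmas the constants depend only on $D$, $a$ and $\kappa$.

\begin{Lemma}\label{hopf}
Let $L$ be a linear operator with $|\beta|,|\gamma|\le\kappa$, and let $s\in[0,\kappa]$. Suppose that $\psi\in L^{p'}$ is nonnegative, $\int\psi=1$, and $\int\psi Lw=-s\int w$ for all $w\in\Wc$. Then $\psi\in H_0^1(D)$ and $c\rho\le\psi\le C\rho$.
\end{Lemma}

\begin{proof}
Since $L_0$ maps $\Wc$ onto $L^p$, the function $\psi$ coincides with the $W_0^{1,p'}$ solution of
\begin{equation}\label{eqpsi}
-L_0\psi=-\dv(\beta\psi)+\gamma\psi+s ,
\end{equation}
the right side being regarded as given. The $W^{1,q}$ estimates, Sobolev's embedding and interpolation with $\|\psi\|_{L^1}=1$ bound $\psi$ in $W_0^{1,2n}$. So $\psi$ is bounded in $C^{1/2}(\bar D)$, and $\psi\le C\rho^{1/2}$. Put
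\[
\Tc u(x)=\int\big(\nabla_yG(x,y)\cdot\beta(y)+G(x,y)\gamma(y)\big)u(y)\,dy .
\]
By (\ref{green}), $|\Tc u|\le C\rho\,\|u/\rho^{1/2}\|_\infty$. As $\psi=\Tc\psi+s\rho$, the upper bound follows.

Fix a nonzero nonnegative $\phi\in C_c^\infty(D)$. Its potential $G\phi$ is comparable to $\rho$. Let $U=\{\rho<\eta\}$, with $\eta$ so small that $\phi=0$ on $U$. For the norm $\|u/\rho\|_\infty$, the map $u\mapsto\Tc(1_Uu)$ has norm at most $C\eta^{1/2}$. For small $\eta$ we can therefore solve $u=G\phi+\Tc(1_Uu)$, with $\frac12G\phi\le u\le2G\phi$. Then $u\in H_0^1(D)$ solves (\ref{eqpsi}) in $U$ with $s=0$.

The weak Harnack inequality \cite[Theorem 8.18]{GT}, the upper bound and $\int\psi=1$ give $\psi\ge c_\eta$ on $D\setminus U$. So for small $\eps>0$, depending on $\eta$, the function $w=(\eps u-\psi)^+$ vanishes outside $U$. Testing the two equations with $w$ and using Hardy's inequality, we get
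\[
\int a\nabla w\cdot\nabla w\le\kappa\int_U\big(w|\nabla w|+w^2\big)\le C\eta\int|\nabla w|^2 .
\]
Fixing $\eta$ small enough gives $w=0$, which is the lower bound.
\end{proof}

\begin{Lemma}\label{energy}
Suppose that $|u|\le\kappa\rho$ and
\begin{equation}\label{meas}
\Big|\int uL_0w\Big|\le B\|w\|_\infty+\kappa\int\rho|\nabla w|,\qquad w\in\Wc .
\end{equation}
Then $\chi=u/\rho$ belongs to $H^1_{\rm loc}(D)$, and $\Ec(\chi)\le C(1+B)$.
\end{Lemma}

\begin{proof}
By the Hahn--Banach theorem, $\int uL_0w=\int w\,d\nu+\int H\cdot\nabla w$ for a measure $\nu$ with $|\nu|(D)\le B$ and a field $H$ with $|H|\le\kappa\rho$. Approximate $\nu$ weakly, and $H$ in $L^2$, by $\nu_j,H_j\in C_c^\infty$ obeying the same bounds. The solutions $u_j\in\Wc$ of $L_0u_j=\nu_j-\dv H_j$ are bounded in $W^{1,1}$ and converge to $u$ in $L^1$.

The function $\chi_j=u_j/\rho$ is smooth on $\bar D$. Let $\hat\chi_j$ be its truncation at $\pm\kappa$, and let ${\bf n}$ be the outer normal. Two integrations by parts, with $L_0\rho=-1$, give
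\[
\int\rho\,a\nabla\hat\chi_j\cdot\nabla\hat\chi_j
=-\int\hat\chi_jL_0u_j-\frac12\int\hat\chi_j^2
+\int_{\partial D}\Big(\chi_j\hat\chi_j-\frac12\hat\chi_j^2\Big)a\nabla\rho\cdot{\bf n}.
\]
The last two terms are nonpositive, and the first is at most $\kappa B+\kappa\int\rho|\nabla\hat\chi_j|$. Young's inequality and passage to the limit yield $\int\rho|\nabla\chi|^2\le C(1+B)$.

Now let $E\in C_c^\infty(D;\R^n)$ with $|E|\le1$, and let $w\in\Wc$ solve $L_0w=\rho^{-1}\dv E$. Then $w(x)=\int\nabla_y(G(x,y)/\rho(y))\cdot E(y)\,dy$, so $|w|\le C$ by (\ref{green}). Testing with $\rho^2w$ gives
\[
\int a\nabla w\cdot\nabla(\rho^2w)=\int E\cdot\nabla(\rho w),
\]
and hence $\int\rho^2|\nabla w|^2\le C$. By (\ref{meas}), $|\int\chi\dv E|\le C(1+B)$. The supremum over $E$ bounds $\int|\nabla\chi|$.
\end{proof}

\section{Existence of barriers}

For $\delta>0$, a \emph{$\delta$-barrier} is a function $v\in\Wc^d$ such that
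\[
v_i\ge0,\qquad |v_i-v_j|\le\delta,\qquad F_i[v_i]\le-1\ \text{ a.e.},\qquad i,j\in\Lambda .
\]
If $\mu<\lambda_*$, then $\zeta\one$ is a $\delta$-barrier for every $\delta$. To reach $\mu=\lambda_*$ we use, for $N\ge1$ and $\ell\ge0$, the penalized system
\begin{equation}\label{pen}
F_i[v_i]+\ell+P_i(v)=0,\qquad v_i\in\Wc,\quad v_i\ge0,\qquad
P_i(y):=N\max_{j\in\Lambda}(y_j-y_i-C_{ij}).
\end{equation}
Note that $P_i\ge0$, and $P_i=0$ on $\bar Q$.

Fix $\kappa\ge N$ with $\mu-\kappa<\lambda_*$. For nonnegative $v\in C(\bar D)^d$, let $\Phi_\ell(v)=u\in\Wc^d$ solve
\begin{equation}\label{Phi}
F_i[u_i]-\kappa u_i=-\big(\kappa v_i+P_i(v)+\ell\big).
\end{equation}
By Lemma \ref{eigen}(iii), the map $(\ell,v)\mapsto\Phi_\ell(v)$ is continuous, compact and order preserving, with nonnegative values. Its fixed points are the solutions of (\ref{pen}). The iterates $\Phi_\ell^k(0)$ increase, and if they are bounded they converge to a solution. This happens when $\mu<\lambda_*$, because they stay below $\ell\zeta\one$.

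\subsection{A priori estimation}

\begin{Lemma}\label{W2p}
Every solution of (\ref{pen}) satisfies
\[
\|P(v)\|_\infty+\|v\|_{W^{2,p}}\le C(\ell+\|v\|_{L^1}).
\]
The constant does not depend on $N$, $\ell$ or the costs, and it is uniform for bounded $\mu$.
\end{Lemma}

\begin{proof}
Let $\omega$ be the maximum of $v_j(x)-v_i(x)-C_{ij}$ over $x,i,j$, so that $\|P(v)\|_\infty=N\omega$. If $\omega>0$, it is attained at an interior point $x$ by some pair $i\ne j$. At $x$ we have $P_i(v)=N\omega$. Also $P_j(v)=0$ there, because for every $l$
\[
v_l-v_j-C_{jl}\le(v_l-v_i-C_{il})-(v_j-v_i-C_{ij})\le0 .
\]
Moreover, ${\rm tr}(a\nabla^2(v_j-v_i))\ge P_i(v)-P_j(v)-C\|v\|_{C^1}$ a.e. The right side is continuous. By the strong maximum principle \cite[Theorem 9.6]{GT}, it cannot be positive at $x$. Hence $N\omega\le C\|v\|_{C^1}$.

The $W^{2,p}$ estimate now gives $\|v\|_{W^{2,p}}\le C(\ell+\|v\|_{C^1})$. We conclude with the interpolation inequality $\|v\|_{C^1}\le\eta\|v\|_{W^{2,p}}+C_\eta\|v\|_{L^1}$.
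\end{proof}

The next estimate is uniform as $\mu\uparrow\lambda_*$. Its proof turns a large solution into a partition with small loss.

\begin{Lemma}\label{key}
There is a constant $C$, depending only on $D,\sigma,h$, with the following property. Let $\lambda_*-1\le\mu<\lambda_*$, $\ell=1$, and $C_{ij}=\delta\in(0,1]$ for $i\ne j$. Then every solution of (\ref{pen}) satisfies
\[
\|v\|_\infty\,\Theta(C/\delta)\le C .
\]
\end{Lemma}

\begin{proof}
By Lemma \ref{W2p} and the boundedness of $\Theta$, it suffices to prove the estimate for $\|v\|_{L^1}=\sum_i\int v_i$, assuming that this is at least $1$.

Let $L_i$ be a linearization of $F_i$ at $v_i$. A measurable choice of maximizer in $P_i$ gives $q_{ij}\in\{0,N\}$, with $q_{ii}=0$, such that $P_i(v)=\sum_jq_{ij}(v_j-v_i-\delta)$. Take $\Lc$ and $m$ from Lemma \ref{adjoint}, and put $M=\sum_i\int m_i$. We have $(\Lc v)_i=-1+\delta\sum_jq_{ij}$ and $L_i\varphi\le-g_i$. So (\ref{dual}), with $w=v$ and with $w=\varphi\one$, gives
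\begin{equation}\label{two}
\|v\|_{L^1}+\delta\sum_{i,j}\int m_iq_{ij}=M,\qquad
\sum_i\int m_ig_i\le d\int\varphi .
\end{equation}
In particular $M\ge\|v\|_{L^1}\ge1$.

Set $u_i=m_i/M$ and $\psi=\sum_iu_i$. Use (\ref{dual}) with all components equal. It shows that $\psi$ satisfies the assumptions of Lemma \ref{hopf}, with $s=d/M$ and with $L$ the average of the $L_i$ with weights $u_i/\psi$ (take $L=L_1$ where $\psi=0$). Thus
\[
c\rho\le\sum_iu_i\le C\rho .
\]
Next use (\ref{dual}) with only the $i$-th component nonzero. The first identity in (\ref{two}) bounds the terms containing $q$, and we find
\[
\Big|\int u_iL_0w\Big|\le\frac C\delta\|w\|_\infty+C\int\rho|\nabla w|,\qquad w\in\Wc .
\]
By Lemma \ref{energy}, the vector $\chi=(u_i/\rho)_i$ has energy at most $C/\delta$. Since $c\le|\chi|\le C$, the partition $\theta=\chi/|\chi|$ satisfies $\Ec(\theta)\le C/\delta$ and $\rho\theta_i^2\le Cu_i$. The second part of (\ref{two}) now gives
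\[
\Theta(C/\delta)\le\Dc(\theta)\le C/M\le C/\|v\|_{L^1}. \qedhere
\]
\end{proof}

\subsection{Convergence of the penalized solutions}

\begin{Lemma}\label{limit}
Fix $\ell$ and the costs. Let $v^N$, $N\to\infty$, be uniformly bounded solutions of (\ref{pen}) with rates $\mu_N\to\mu$. Then a subsequence converges in $C^1(\bar D)$ to a $\bar Q$-valued $v\in\Wc^d$ with $F_i[v_i]\le-\ell$, and $Y=v(X)$ solves $({\rm M}_\ell)$.
\end{Lemma}

\begin{proof}
By Lemma \ref{W2p}, a subsequence converges in $C^1$ and weakly in $W^{2,p}$, and $P(v^N)$ is bounded. So $v$ takes values in $\bar Q$. The function $k_i=-F_i[v_i]-\ell$ is the weak limit of $P_i(v^N)$. It is bounded and nonnegative, and it vanishes a.e. on the open set $\{v_i>\max_{j\ne i}(v_j-C_{ij})\}$. Apply It\^o's formula, with $dK_i=k_i(X)\,dt$.
\end{proof}

Apply Lemmas \ref{key} and \ref{limit} with $\mu_N=\lambda_*-1/N$, $\ell=1$ and all costs equal to $\delta$. We obtain the following result.

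\begin{Theorem}\label{barrier}
Let $\mu=\lambda_*$ and let the modes be inseparable. For every $\delta\in(0,1]$ there is a $\delta$-barrier $v$ with $\|v\|_\infty\le C/\Theta(C/\delta)$, where $C$ depends only on $D,\sigma,h$.
\end{Theorem}

\section{Verification theorem}

We use two facts from \cite[Theorems 2.1 and 3.1]{HT10}. First, on a bounded interval, under (H2), the RBSDE with Lipschitz generators, square integrable $f(\cdot,0,0)$ and a square integrable $\bar Q$-valued terminal condition has a unique square integrable solution. Second, the following strategy $\alpha^*$ makes finitely many switches on that interval: start from mode $i$ at time $t$ and, when in mode $j$, move to a mode $l\ne j$ as soon as $Y_j=Y_l-C_{jl}$. We make no switch at or after $\tau$. The process $K_j$ does not increase while $\alpha^*$ is in mode $j$.

\begin{Lemma}\label{comparison}
Assume that a $\delta$-barrier exists for every $\delta>0$. If $Y$ is a solution and $Y'$ is a supersolution for the same data, then $Y\le Y'$.
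\end{Lemma}

\begin{proof}
{\bf Step 1.} Fix $(t,i)$ and let $\alpha=\alpha^*$ be the strategy built from $Y$. Put $U=Y_\alpha-Y'_\alpha$. At a switch from $j$ to $l$ we have $Y_l=Y_j+C_{jl}$ and $Y'_l\le Y'_j+C_{jl}$. So the jumps of $U$ are nonnegative. Choose bounded progressive processes $r,b$ such that
\[
r_sy+b_s\cdot z\le h_{\alpha_s}(X_s,y,z)+\mu y\qquad\text{for all }(y,z),
\]
with equality at $(U,Z_\alpha-Z'_\alpha)(s)$. Let $d\Gamma=\Gamma(r\,ds+b\,dW)$ up to $\tau$, with $\Gamma_t=1$. By (\ref{structure}), $\Gamma U$ is a local submartingale. Since $\Gamma$ has all moments on bounded intervals,
\begin{equation}\label{stab}
Y_i(t)-Y_i'(t)\le\E\big[\Gamma_T\max_j(Y_j-Y_j')(T)\,\big|\,\Fc_t\big],\qquad T\ge t .
\end{equation}
This step needs no barrier. It also applies to square integrable solutions and supersolutions on $[0,T]$.

{\bf Step 2.} Let $B=\|Y\|_\infty$ and $S=e^B-e^{Y_\alpha}\ge0$. At each switch, $S$ decreases by at least $e^{-B}\Cmin$. Between switches, the drift of $\Gamma S$ is
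\[
\Gamma\Big(rS+e^{Y_\alpha}\big(f_\alpha(s,Y_\alpha,Z_\alpha)-b\cdot Z_\alpha-\tfrac12|Z_\alpha|^2\big)\Big)\le C_1\Gamma ,
\]
because $f$ has linear growth. Let $\eps=1/(2C_1)$, and take a $\delta$-barrier $v$ with $\delta=\eps e^{-B}\Cmin$. The drift of $\Gamma v_\alpha(X)$ is at most $\Gamma F_\alpha[v_\alpha](X)\le-\Gamma$.

The process $\Psi=v_\alpha(X)+\eps S$ is bounded and nonnegative, and it has no upward jumps. Hence $\Gamma\Psi+\frac12\int_t^{\cdot}\Gamma_s1_{\{s<\tau\}}ds$ is a nonnegative local supermartingale, and
\begin{equation}\label{integrable}
\int_t^\infty\E[\Gamma_s;s<\tau]\,ds<\infty .
\end{equation}
For $t\le s\le T\le s+1$ we have $\E[\Gamma_T;T<\tau]\le C\,\E[\Gamma_s;s<\tau]$. Therefore $\E[\Gamma_T;T<\tau]\to0$. As $Y(\tau)\le Y'(\tau)$, letting $T\to\infty$ in (\ref{stab}) completes the proof.
\end{proof}

The same proof, without switches, gives comparison for the scalar BSDE of mode $i$ at any rate below $\lambda_i$. In that case $v$ is supplied by Lemma \ref{eigen}(iii). We refer to this as \emph{scalar comparison}.

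\begin{Theorem}\label{wp}
If $\mu<\lambda_*$, or if $\mu=\lambda_*$ and the modes are inseparable, then (\ref{RBSDE}) is well posed.
\end{Theorem}

\begin{proof}
In both cases $\delta$-barriers exist for all $\delta$. Lemma \ref{comparison} gives uniqueness of $Y$, and hence of $Z$ and $K$.

Let $B$ bound all $|\xi_i|$ and $|f_i(\cdot,0,0)|$. Put $A=(k_0+|\mu|+1)B+1$, take a $(\Cmin/A)$-barrier $v$, and set $\bar v=Av+B\one$. Then
\begin{equation}\label{vbar}
\bar v\in\bar Q,\qquad \bar v_i\ge B,\qquad F_i[\bar v_i]\le-B-1 .
\end{equation}
By (\ref{structure}), $\bar v(X)$ is a supersolution, and $-\bar v_i(X)$ is a subsolution of the scalar BSDE with generator $f_i$.

For an integer $T$, let $Y^T$ solve the RBSDE on $[0,T]$ with generator $f1_{\{t<\tau\}}$ and terminal value $\xi1_{\{\tau\le T\}}+\bar v(X_T)1_{\{\tau>T\}}$. By uniqueness, $Y^T(t)=\xi$ on $\{\tau\le t\}$. Inequality (\ref{stab}) gives $Y^T\le\bar v(X)$, and then $Y^{T+1}\le Y^T$ on $[0,T]$. The usual finite horizon comparison theorem gives $Y_i^T\ge-\bar v_i(X)$. So $Y^T(t)$ decreases to a bounded $\bar Q$-valued limit $Y(t)$, equal to $\xi$ on $\{\tau\le t\}$.

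Fix $T_0$, and let $\tilde Y$ be the solution on $[0,T_0]$ with terminal value $Y(T_0)$. Using (\ref{stab}) in both directions, we get for $t\le T_0$
\[
\E|Y^T(t)-\tilde Y(t)|\le C_{T_0}\|Y^T(T_0)-Y(T_0)\|_{L^2}\longrightarrow0 .
\]
Thus $\tilde Y(t)=Y(t)$ a.s. The solutions on the intervals $[0,T_0]$ are therefore consistent, and together they solve (\ref{RBSDE}).
\end{proof}

\section{Necessity of the conditions}

We first show that a partition limits the barriers that can exist. The proof merges the components of a barrier into one function by a weighted soft minimum.

\begin{Lemma}\label{soft}
Let $\mu=\lambda_*$. For every $\delta$-barrier $v$ and every partition $\theta$ of finite energy,
\[
1\le C\|v\|_\infty\Dc(\theta)+C\delta\big(1+\Ec(\theta)\big),
\]
where $C$ depends only on $D,\sigma,h$.
\end{Lemma}

\begin{proof}
{\bf Step 1.} Define
\[
V=-\delta\log\sum_i\theta_i^2e^{-v_i/\delta},\qquad
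\omega_i=e^{(V-v_i)/\delta},\qquad \pi_i=\theta_i^2\omega_i .
\]
Then $\min_iv_i\le V\le\max_iv_i$, $e^{-1}\le\omega_i\le e$, and $\sum_i\pi_i=1$. Put
\[
\bar z=\sum_i\pi_i\nabla v_i,\qquad z_i=\nabla v_i-\bar z,\qquad S=\sum_i\pi_i\,az_i\cdot z_i .
\]
Differentiation gives
\begin{equation}\label{grad}
\nabla\pi_i=2\theta_i\omega_i\nabla\theta_i+\frac{\pi_i}{\delta}(\nabla V-\nabla v_i),\qquad
\nabla V=\bar z-2\delta\sum_i\theta_i\omega_i\nabla\theta_i .
\end{equation}
Since $\sum_i\nabla\pi_i=0$ and $\sum_i\pi_iz_i=0$, we obtain
\begin{equation}\label{gain}
-\sum_ia\nabla\pi_i\cdot\nabla v_i
=\frac S\delta-2\sum_i\theta_i\omega_i\,a\nabla\theta_i\cdot z_i
\ge\frac S\delta-C|\nabla\theta|\sqrt S .
\end{equation}
We also have $V\in H_0^1(D)$. Indeed, $\sum_i\theta_i\nabla\theta_i=0$, so $\omega_i$ may be replaced by $\omega_i-1$ in the formula for $\nabla V$. Both $V$ and $\omega_i-1$ are $O(\rho)$, and $\rho\nabla\theta\in L^2$.

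{\bf Step 2.} Let $\eta\in(0,1)$, and let $L_i$ be a linearization at $\varphi$ of the operator $F_i$ with rate $\lambda_*-\eta$. Then $L_i\varphi=-g_i-\eta\varphi$. Since $v\ge0$, also $L_iv_i\le-1$. Apply Lemma \ref{adjoint} to the single operator
\[
L=\sum_i\pi_iL_i=L_0+\beta\cdot\nabla+\gamma ,
\]
and put $s=1/\int m$ and $\psi=sm$. Testing with $\varphi$ gives
\[
s\int\varphi=\int\psi\Big(\sum_i\pi_ig_i+\eta\varphi\Big).
\]
In particular $s\le C$, so Lemmas \ref{hopf} and \ref{energy} apply. They give $\psi\le C\rho$ and $\int\rho|\nabla(\psi/\rho)|^2\le C$. Since $|\nabla\psi|\le C+\rho|\nabla(\psi/\rho)|$, it follows that
\begin{equation}\label{err}
s\le C(\Dc(\theta)+\eta),\qquad
I:=\int\big(|\nabla\psi||\nabla\theta|+\psi(1+|\nabla\theta|^2)\big)\le C(1+\Ec(\theta)).
\end{equation}

{\bf Step 3.} Multiply $L_iv_i\le-1$ by $\psi\pi_i\in H_0^1(D)$, integrate by parts, and sum over $i$:
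\[
-1\ge\int\Big(-a\nabla\psi\cdot\bar z-\psi\sum_ia\nabla\pi_i\cdot\nabla v_i
+\psi\sum_i\pi_i(\beta_i\cdot\nabla v_i+\gamma_iv_i)\Big).
\]
The last sum is at least $\beta\cdot\bar z+\gamma V-C\sqrt S-C\delta$. We combine this with (\ref{gain}) and the inequality
\[
S/\delta-C(1+|\nabla\theta|)\sqrt S\ge-C'\delta(1+|\nabla\theta|^2).
\]
By (\ref{grad}) we also have $|\bar z-\nabla V|\le C\delta|\nabla\theta|$. Therefore
\[
-1\ge\int\big(-a\nabla\psi\cdot\nabla V+\psi\beta\cdot\nabla V+\psi\gamma V\big)-C\delta I
=-s\int V-C\delta I .
\]
The equality is the equation of $\psi$, extended by density to test functions in $H_0^1$. Use (\ref{err}) and let $\eta\to0$.
\end{proof}

\begin{Lemma}\label{back}
Let $\mu<\bar\lambda$, and let $Y$ be any solution of $({\rm M}_\ell)$. Then $Y\ge0$, and for every $N$ the system (\ref{pen}) has a solution with $\|v\|_\infty\le\|Y\|_\infty$.
\end{Lemma}

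\begin{proof}
Scalar comparison with the zero solution gives $Y_i\ge0$. Suppose that $0\le v(X)\le Y$, and let $u=\Phi_\ell(v)$. By (\ref{Phi}), $u_i(X)$ solves the scalar BSDE with zero terminal value and generator
\[
h_i(X,y,z)+(\mu-\kappa)y+\kappa v_i(X)+P_i(v(X))+\ell .
\]
Since $\kappa v_i(X)+P_i(v(X))\le\kappa Y_i+P_i(Y)=\kappa Y_i$, the process $Y_i$ is a supersolution of this equation. Hence $u(X)\le Y$. By induction, $\Phi_\ell^k(0)(X)\le Y$ for all $k$. The diffusion visits every ball in $D$ with positive probability, so the iterates are bounded by $\|Y\|_\infty$. Their limit is the required solution.
\end{proof}

\begin{Theorem}\label{ill}
\begin{itemize}
\item[(i)] If $\mu>\lambda_*$ or $\mu\ge\bar\lambda$, then $({\rm M}_0)$ has a nonzero solution, besides the zero solution.
\item[(ii)] If $\lambda_*<\mu<\bar\lambda$, or if $\mu=\lambda_*<\bar\lambda$ and the modes are separable, then $({\rm M}_\ell)$ has no solution for large $\ell$.
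\end{itemize}
\end{Theorem}

\begin{proof}
{\bf Case 1: $\mu\ge\lambda_i$ for some $i\in\Lambda$.} Take $Y_i(t)=\Cmin e^{-(\mu-\lambda_i)t}\varphi_i(X_t)$, $Y_j=0$ for $j\ne i$, and $K=0$. This solves $({\rm M}_0)$.

{\bf Case 2: $\mu=\lambda_*<\bar\lambda$, separable modes.} Let $\theta$ have finite energy and zero loss. If $({\rm M}_\ell)$ has a solution with $\ell>0$, then Lemmas \ref{back} and \ref{limit} give $v$ such that $v/\ell$ is a $(\Cmax/\ell)$-barrier. Lemma \ref{soft} yields $\ell\le C\,\Cmax\,(1+\Ec(\theta))$.

{\bf Case 3: $\lambda_*<\mu<\bar\lambda$.} We claim that there are $B>\Cmin$ and $N_0$ such that
\begin{equation}\label{apb}
\ell+\|v\|_\infty<B\quad\text{for every solution of (\ref{pen}) with }\ell\ge0,\ N\ge N_0 .
\end{equation}
Otherwise there are solutions $v^k$ with $N_k\to\infty$ and $t_k=\ell_k+\|v^k\|_\infty\to\infty$. By Lemma \ref{W2p}, $v^k/t_k$ is bounded in $W^{2,p}$, and $|v_i^k-v_j^k|\le\Cmax+Ct_k/N_k$. Along a subsequence, $v^k/t_k\to w\one$ in $C^1$ and weakly in $W^{2,p}$, and $\ell_k/t_k\to\ell_\infty$. The limit satisfies
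\[
w\ge0,\qquad F_*[w]\le-\ell_\infty,\qquad \ell_\infty+\|w\|_\infty=1 .
\]
These relations force $w\ne0$, which contradicts Lemma \ref{eigen}(ii). This proves (\ref{apb}), and (ii) follows from Lemma \ref{back}.

For (i), fix $N\ge N_0$ and use the fixed point index in the cone of nonnegative functions in $C(\bar D)^d$ (see \cite{Am76}). By (\ref{apb}) and the homotopy $\ell\in[0,B]$, the index of $\Phi_0$ on the ball of radius $B$ is $0$.

Suppose that $v=tu$, where $u=\Phi_0(v)$, $t\in[0,1]$ and $\|v\|_\infty\le\Cmin$. Then $P(v)=0$, so $F_i[u_i]=\kappa(u_i-v_i)\ge0$. Since $\mu<\lambda_i$, this gives $u_i\le0$, and hence $v=0$. Thus the index on the ball of radius $\Cmin$ is $1$. Consequently (\ref{pen}) with $\ell=0$ has a solution with $\Cmin<\|v\|_\infty<B$. Let $N\to\infty$ and apply Lemma \ref{limit}.
\end{proof}

We can now state the main result.

\begin{Theorem}\label{main}
Under (H1)--(H3), the set of $\mu$ for which (\ref{RBSDE}) has exactly one bounded solution for all data satisfying (H4) is
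\[
(-\infty,\lambda_*]\ \text{ if the modes are inseparable},\qquad
(-\infty,\lambda_*)\ \text{ if they are separable}.
\]
If $D_i\cap D_j$ is Lebesgue null for all $i\ne j$, then the first case occurs if and only if $\lambda_*<\bar\lambda$.
\end{Theorem}

\begin{proof}
The first assertion combines Theorems \ref{wp} and \ref{ill}. If $\lambda_*=\bar\lambda$, the system is ill posed at $\lambda_*$ by Theorem \ref{ill}(i). Conversely, suppose that the overlaps are null and that $\theta$ is a partition with zero loss. Then $\theta$ takes only the values $\pm e_1,\dots,\pm e_d$, where $(e_i)$ is the canonical basis. Being in $H^1_{\rm loc}$, it is constant. So some $g_i$ vanishes a.e. Then $F_i[\varphi]=0$ at the rate $\lambda_*$, and Lemma \ref{eigen}(iii) excludes $\lambda_*<\lambda_i$.
\end{proof}

\section{Application to optimal switching at resonance}

Let $h_i=r_i(x)y+b_i(x)\cdot z$ and $f_i=l_i(t)+h_i(X_t,y,z)+\mu y$, with bounded $r_i,b_i,l_i$. A strategy $\alpha$ consists of nondecreasing stopping times $\tau_k$ and $\Fc_{\tau_k}$-measurable modes $\iota_k$, $k\ge1$, with finitely many switches on each bounded interval. Only switches before $\tau$ are made, and $\alpha_t$ is the current mode. Let $\mathcal A_i$ be the set of strategies with initial mode $\iota_0=i$. The product of the discount factor and the Girsanov density solves
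\[
d\Gamma^\alpha=\Gamma^\alpha\big((\mu+r_\alpha(X))\,dt+b_\alpha(X)\,dW\big),\qquad\Gamma_0^\alpha=1 .
\]
The profit is $J(\alpha)=\limsup_{T\to\infty}J_T(\alpha)$, where
\[
J_T(\alpha)=\E\Big[\Gamma_\tau^\alpha\xi_{\alpha_\tau}1_{\{\tau\le T\}}
+\int_0^{T\wedge\tau}\Gamma_s^\alpha l_{\alpha_s}(s)\,ds
-\sum_{\tau_k\le T,\ \tau_k<\tau}\Gamma_{\tau_k}^\alpha C_{\iota_{k-1}\iota_k}\Big].
\]

\begin{Theorem}
For these affine generators, under the assumptions of Theorem \ref{wp},
\[
Y_i(0)=J(\alpha^*)=\max_{\alpha\in\mathcal A_i}J(\alpha).
\]
\end{Theorem}

\begin{proof}
Apply It\^o's formula to $\Gamma^\alpha Y_\alpha$, and to $\Gamma^\alpha\bar v_\alpha(X)$ with $\bar v$ as in (\ref{vbar}). This gives
\[
Y_i(0)\ge J_T(\alpha)+\E[\Gamma_T^\alpha Y_{\alpha_T}(T);T<\tau],\qquad
\bar v_i(x_0)\ge J_T(\alpha)+\E\int_0^{T\wedge\tau}\Gamma_s^\alpha\,ds .
\]
If $\E\int_0^\tau\Gamma^\alpha ds=\infty$, the second inequality gives $J(\alpha)=-\infty$. Otherwise $\E[\Gamma_T^\alpha;T<\tau]\to0$, as in Lemma \ref{comparison}, and the first gives $J(\alpha)\le Y_i(0)$. For $\alpha^*$ the first inequality is an equality, and (\ref{integrable}) holds.
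\end{proof}

We now estimate the value at resonance for small costs. The next result holds for all $h_i$ satisfying (H3).

\begin{Theorem}\label{size}
Let $\mu=\lambda_*$. The constants below depend only on $D,\sigma,h$.
\begin{itemize}
\item[(i)] If the modes are inseparable and $\Cmax\le c$, then the solution of $({\rm M}_1)$ satisfies
\[
\frac{c}{\Theta(c/\Cmax)}\le\|Y\|_\infty\le\frac{C}{\Theta(C/\Cmin)} .
\]
\item[(ii)] Assume the following two transversality conditions.
\begin{itemize}
\item[(a)] The $g_i$ are Lipschitz, and $\{g_i<t,\ g_j<t\}$ has measure at most $Ct$ for all $i\ne j$ and $t>0$.
\item[(b)] Near some $x_*\in D$ there is a $C^1$ function $s$, with $s(x_*)=0$ and $\nabla s(x_*)\ne0$, such that $g_i\ge s^+$ for one mode $i$ and $g_j\ge s^-$ for all $j\ne i$.
\end{itemize}
Then the modes are inseparable and, for $\Cmax\le c$, the solution of $({\rm M}_1)$ satisfies
\[
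c\,\Cmax^{\,-2}\le\|Y\|_\infty\le C\,\Cmin^{-2}.
\]
\end{itemize}
\end{Theorem}

\begin{proof}
(i) Theorems \ref{wp} and \ref{ill}(i) show that $\lambda_*<\bar\lambda$, so $Y\ge0$ by Lemma \ref{back}. The $\Cmin$-barrier of Theorem \ref{barrier} defines a supersolution, and Lemma \ref{comparison} gives the upper bound. Lemmas \ref{back} and \ref{limit} give a $\Cmax$-barrier bounded by $\|Y\|_\infty$. If $c$ is small, Lemma \ref{soft} then yields $C\|Y\|_\infty\Dc(\theta)\ge\frac12$ whenever $\Ec(\theta)\le c/\Cmax$. This is the lower bound.

(ii) It suffices to show that $cR^{-2}\le\Theta(R)\le CR^{-2}$ for large $R$. For $t\le1$ put $u_j=(1-g_j/t)^+$ and $\theta=u/|u|$; note that $|u|\ge1$. Outside the set where at least two $g_j$ are below $t$, both $\nabla\theta$ and $\sum_jg_j\theta_j^2$ vanish a.e. By (a), $\Ec(\theta)\le C/t$ and $\Dc(\theta)\le Ct^2$. This gives the upper bound on $\Theta$.

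Now let $\Ec(\theta)\le R$, and use $s$ as one coordinate in a small box around $x_*$. On at least half of the segments in the $s$ direction, $\int|\partial_s\theta|^2ds\le CR$. On such a segment, $\theta_i^2$ differs from its value at $s=0$ by at most $\frac14$ for $|s|\le c/R$. So either $\theta_i^2\ge\frac14$ on $(0,c/R)$, or $1-\theta_i^2\ge\frac14$ on $(-c/R,0)$. By (b), $\sum_jg_j\theta_j^2\ge|s|/4$ on one of these two intervals. Hence $\Dc(\theta)\ge cR^{-2}$.
\end{proof}

\begin{Example}
Let $D=(-1,1)$, $\sigma=1$, $h_1=z$ and $h_2=-z$, so that the controller chooses a drift $\pm1$. Direct substitution gives
\[
\varphi(x)=(1-|x|)e^{|x|},\qquad \lambda_*=\frac12,\qquad \lambda_1=\lambda_2=\frac12+\frac{\pi^2}8,
\]
with $g_1=2x^+e^{|x|}$ and $g_2=2x^-e^{|x|}$. Whatever the costs, the system is well posed exactly for $\mu\le\frac12$. For $\frac12<\mu<\frac12+\frac{\pi^2}8$, each mode is below its own threshold, but the reflected system loses both existence and uniqueness. At $\mu=\frac12$ and with unit running profit, the Bellman equation has no solution. With $C_{12}=C_{21}=\eps$ the reflected system has exactly one, and its size is of order $\eps^{-2}$ as $\eps\to0$.
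\end{Example}

\begin{Example}
Let $B_1,B_2$ be the unit balls centred at $(0,\dots,0,\pm1)$, with closures in $D$, and let $h_i=1_{B_i}(x)\,y$. \emph{The system is well posed at $\lambda_*$ if and only if $n\le3$.}

Indeed, zero loss means that $|\theta_1|=1$ on $B_1$ and $\theta_1=0$ on $B_2$. For $n=1$ this contradicts the continuity of $H^1$ functions. For $n\ge2$ write $x=(x',x_n)$. The gap between the balls above $x'$ has width comparable to $|x'|^2$. So the energy is at least $c\int_{|x'|<1/2}|x'|^{-2}dx'$, restricted if necessary to a smaller ball on which the gap lies well inside $D$. This is infinite for $n=2,3$.

For $n\ge4$, let $d_i=\dist(\cdot,B_i)$ and $\theta=(d_2,d_1)/\sqrt{d_1^2+d_2^2}$. This map is constant on each ball and Lipschitz away from the origin. In the gap, $|\nabla\theta|\le C|x'|^{-2}$. Its energy is therefore at most $C+C\int_{|x'|<1/2}|x'|^{-2}dx'<\infty$, and the modes are separable.
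\end{Example}

\end{document}
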